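\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\df}{def}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bn}{\mathbf n}
\newcommand{\bm}{\mathbf m}
\newcommand{\br}{\mathbf r}
\newcommand{\bi}{\mathbf i}
\newcommand{\bl}{\mathbf l}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\title{Entropy thresholds for the universality of i.i.d.\ random matrices up to change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
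Put an i.i.d.\ random matrix over a finite commutative ring on each arrow of a fixed connected quiver, and change basis at random at each vertex. We ask when the result is close to uniform in total variation. Assume that the entries do not lie in a coset of a proper additive subgroup. Let $\delta$ be their relative entropy deficit, and let $\lambda$ be the spectral radius of the underlying graph. Closeness holds in all large comparable dimensions if $\delta\lambda<1$, and fails in suitable dimensions if $\delta\lambda>2$. We prove that $\delta\lambda=2$ is the exact threshold for balanced quivers, and for bipartite quivers over a field when the entries have full support. In particular, the simultaneous conjugacy class of $k$ such matrices over $\F_q$ becomes universal when the entropy of an entry crosses $(1-1/k)\log q$. Over a finite field, a bipartite quiver is universal for every law of full support exactly when it is not wild.
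\end{abstract}

\section{Introduction}

Lvov \cite{L2} proved that a chain of i.i.d.\ random matrices becomes close to uniform in total variation once the bases along the chain are changed at random. Universality for cokernels and flags of products follows, since these do not depend on the bases.

A chain is the simplest quiver. We ask the same question for other quivers, where the isomorphism class can carry as much information as the matrices themselves. A phase transition then appears, governed by the entropy of the entries. Our results apply to:
\begin{itemize}
\item[(A)] the simultaneous conjugacy class of $k$ i.i.d.\ matrices;
\item[(B)] closed chains of i.i.d.\ matrices, and hence the conjugacy class of their product;
\item[(C)] pencils, systems of subspaces and other bipartite quivers, over a finite field and for entries of full support.
\end{itemize}

\subsection{Previous work on universality}

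Wood \cite{W} proved universality for cokernels by the moment method. This was extended to products in \cite{NVP} and to flags in \cite{HNVP}. The total variation statements of \cite{L1,L2} are the closest precedent for ours.

For one matrix up to conjugacy, universality is known for the data attached to a few polynomials of small degree \cite{LMN,Eb,CY,Sh1}. Shen \cite{Sh2} found how sparse the matrix may be for this to persist. Luh, Meehan and Nguyen \cite[\S 11]{LMN} conjectured universality for the degrees of the irreducible factors of the characteristic polynomial, and independence between different primes. None of these works treats the isomorphism class in a wild problem, such as pairs of matrices up to conjugacy.

Several ingredients below come from elsewhere. Lemma \ref{lem:res} is a standard form of channel resolvability \cite{HV}, and codes are used as in \cite{W}. Comparing consecutive dimensions is the idea of the cavity method \cite{ASS}. The averaging in Proposition \ref{prop:ex} is a relative of the pinning lemma \cite{Mo}. Lemma \ref{lem:seed} is a noisy version of the dimension count for subrepresentations in \cite{Sc}.

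\subsection{Outline}

Let $R\neq0$ be a finite commutative ring. Throughout, $\xi$ is a \emph{nondegenerate} law on $R$, meaning that it is not supported on a coset of a proper additive subgroup. With $H$ denoting Shannon entropy, put
\[
\delta=\max_{I\subsetneq R\text{ ideal}}\Big(1-\frac{H(\xi \bmod I)}{\log|R/I|}\Big)\in[0,1).
\]
Over $\F_q$ this is $1-H(\xi)/\log q$.

Let $Q$ be a finite connected quiver with at least one arrow. Loops and multiple arrows are allowed, and the arrow $a$ goes from $s(a)$ to $t(a)$. An \emph{i.i.d.\ representation} of dimension $\bn=(n_v)$ is a tuple $M$ of $n_{t(a)}\times n_{s(a)}$ matrices $M_a$, all of whose entries are independent with law $\xi$. Take independent uniform $G_v\in GL_{n_v}(R)$ and put
\[
\bar M_a=G_{t(a)}M_aG_{s(a)}^{-1}.
\]
Let $d(\bn)$ be the total variation distance from $\bar M$ to a tuple of independent uniform matrices. This equals the distance between the laws of the isomorphism classes of the two tuples.

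Let $\lambda$ be the largest eigenvalue of the adjacency matrix of the underlying graph, with loops counted twice. Let $\mu_Q$ be the infimum of the numbers $\mu$ for which there are weights $\gamma_v>0$ with
\begin{equation}\label{eq:weights}
\sum_{t(a)=v}\gamma_{s(a)}\le\mu\gamma_v
\quad\text{and}\quad
\sum_{s(a)=v}\gamma_{t(a)}\le\mu\gamma_v
\qquad\text{for all }v.
\end{equation}
By Perron--Frobenius, $\lambda/2\le\mu_Q\le\lambda$. Call $Q$ \emph{balanced} if $\mu_Q=\lambda/2$. This holds if all in-degrees and out-degrees have one common value, or if there are always as many arrows from $u$ to $v$ as from $v$ to $u$. Call $Q$ \emph{bipartite} if every vertex is a source or a sink.

\begin{theorem}\label{thm:main}
Fix $R$, $\xi$, $Q$ and $c_0\ge1$. Suppose that either
\begin{itemize}
\item[(i)] $\delta\mu_Q<1$, which for balanced $Q$ means $\delta\lambda<2$; or
\item[(ii)] $Q$ is bipartite, $R$ is a field, $\xi$ has full support, and $\delta\lambda<2$.
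\end{itemize}
Then, for all large $n$ and all $\bn$ with $n\le n_v\le c_0n$,
\[
d(\bn)\le n^{-1/4}.
\]
Conversely, for any $R$, $\xi$, $Q$ with $\delta\lambda>2$, we have $d(\lceil n\alpha\rceil)\to1$, where $\alpha$ is a positive eigenvector for $\lambda$.
\end{theorem}

\begin{corollary}\label{cor:A}
Fix $k$. For independent i.i.d.\ $n\times n$ matrices, the distance from $(GM_1G^{-1},\dots,GM_kG^{-1})$ to uniform tends to $0$ if $k\delta<1$, and to $1$ if $k\delta>1$.
\end{corollary}

\begin{corollary}\label{cor:B}
Fix $k$. For every nondegenerate $\xi$, the closed chain of $n\times n$ matrices
\[
(G_0M_1G_1^{-1},\;G_1M_2G_2^{-1},\;\dots,\;G_{k-1}M_kG_0^{-1})
\]
is within $n^{-1/4}$ of uniform for large $n$.
\end{corollary}

\begin{corollary}\label{cor:C}
Let $Q$ be bipartite and $R=\F_q$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\xi$ of full support, $d(\bn)\to0$ whenever the $n_v$ tend to infinity with bounded ratios.
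\item[(b)] The underlying graph is a Dynkin or extended Dynkin diagram.
\end{itemize}
\end{corollary}

The proof grows the matrices. Call the first $r$ columns of $G_v$ \emph{marks}. If the marks are close to uniform given $\bar M$, then so are the images under $G_v$ of almost $r/\delta$ new i.i.d.\ columns. This is the exchange estimate of \S\ref{sec:ex}. Attaching new rows and columns to $M$ then produces new marks. Under the hypotheses of the theorem, each round produces more marks than it uses, and loses almost no entropy. Case (i) is treated in \S\ref{sec:first} and case (ii) in \S\ref{sec:second}.

\begin{remark}
We do not treat $\delta\lambda=2$. Outside the balanced case and the setting of (ii), the threshold is located only within a factor of two. For dimensions not proportional to $\alpha$, universality may persist beyond $\delta\lambda=2$. For open chains, \cite{L2} has a better error term and allows the length to grow.
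\end{remark}

\section{The main estimates}

\subsection{Notation}

Logarithms and entropies are now in base $|R|$. Constants, including $c>0$, may depend on all fixed data. Put $L=\lceil(\ln n)^2\rceil$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, as is $e^{-cL}$. We write $x\lesssim y$ if $x\le y+\text{negligible}$. An i.i.d.\ matrix has entries of law $\xi$ unless another law is named.

The nontrivial Fourier coefficients of a nondegenerate law have modulus at most $1-c$. So an i.i.d.\ vector lies in a given proper subgroup of $R^k$ with probability at most $1-c$. By a union bound over characters, an i.i.d.\ $k\times m$ matrix with $k=o(m)$ is surjective with probability at least $1-e^{-cm}$.

Suppose that $X$ lies in a finite set $\Omega$ determined by $Y$. For us $\Omega$ is always a coset of a group, and is the whole ambient group unless specified. The \emph{deficiency} is
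\[
\df(X\mid Y)=\E\log|\Omega|-H(X\mid Y)\ge0 .
\]
It obeys the chain rule. It does not decrease when we condition on more and keep $\Omega$. It does not increase when we apply to $X$ an affine surjection determined by $Y$. If $\log|\Omega|=n^{O(1)}$, it is negligible whenever the mean distance from uniform of the conditional law of $X$ is negligible.

\subsection{The exchange estimate}\label{sec:ex}

Let $v$ range over a set of vertices. Fix $p\in(0,1]$ and integers $r_v\le m_v$ and $N_v$, all $O(n)$. Let $W$ be a random variable that determines matrices $G_v\in GL_{m_v}(R)$ and a variable $Y$. The \emph{marks} $U$ are the first $r_v$ columns of each $G_v$. We assume that $Y$ determines:
\begin{itemize}
\item submodules $K_v\subset R^{m_v}$, and the class modulo $K_v$ of each mark at $v$;
\item submodules $\cS\subset\cH\subset\bigoplus_vR^{m_v\times N_v}$ with $\bigoplus_vK_v^{N_v}\subset\cH$.
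\end{itemize}
We also assume \emph{symmetry}: permuting the marks at a vertex preserves the law of $(G,Y)$, up to a relabelling of the values of $Y$ that preserves these submodules.

A \emph{block} is a tuple $B=(B_v)$ of i.i.d.\ $m_v\times N_v$ matrices, independent of $W$. Each entry in the first $r_v$ rows is \emph{revealed} independently with probability $p$, and $B'$ records the revealed positions and values. Put
\[
Z=(G_vB_v)_v \bmod\cS .
\]
We assume that $(Y,B')$ determines $Z$ modulo $\cH$. The deficiency of $Z$ is measured in its coset of $\cH/\cS$, and that of a mark in its coset of $K_v$.

A \emph{switching} with parameters $\kappa$ and $\bl=(l_v)$ is a coupling, independent of $W$, of two blocks $B,B^0$ and sets $J_v\subset\{1,\dots,\kappa\}$ of size $l_v$, with the following properties. Write $\sigma=(B',B^{0\prime},J)$.
\begin{itemize}
\item[(S1)] The blocks have the same revealed positions, and differ only at revealed entries of the first $\kappa$ rows. Given $\sigma$, the unrevealed entries are i.i.d.
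\item[(S2)] $J$ is independent of $B^{0\prime}$.
\item[(S3)] Let $E_v$ consist of the rows $J_v$ of $B_v-B^0_v$, and put $\cT=\{(X_vE_v)_v:X_v\in K_v^{l_v}\}$. Then $\df(Z\bmod\cT\mid W,\sigma)$ is negligible.
\end{itemize}

\begin{proposition}\label{prop:ex}
Suppose that a switching exists with $\kappa\ge L$, and that $h(l_v+1)+2\kappa^4\le r_v$ for all $v$. Then $h$ independent blocks satisfy
\[
\df(Z_1,\dots,Z_h\mid Y,B_1',\dots,B_h')\lesssim\df(U\mid Y).
\]
\end{proposition}

\begin{proof}
Let $U_I$ be a collection of $i_v$ marks at each $v$, and put
\[
\phi(j,\bi)=\df(Z_1,\dots,Z_j,U_I\mid Y,B_1',\dots,B_j').
\]
By symmetry the choice of marks does not matter. The increment $\partial_v\phi(j,\bi)$ caused by one more mark at $v$ is a conditional deficiency of that mark. So it lies in $[0,m_v]$ and is nondecreasing in $\bi$. Below, a scalar added to a vector is added to every coordinate.

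We claim that, for $\bi+\kappa\le\br$,
\begin{equation}\label{eq:onestep}
\phi(j+1,\bi)-\phi(j,\bi)\lesssim\phi(j+1,\bi+\kappa)-\phi(j+1,\bi+\kappa-\bl).
\end{equation}
Choose $I$ disjoint from the first $\kappa$ indices. Let $\cF$ consist of $Y$, $U_I$, and $Z_i,B_i'$ for $i\le j$. Apply the switching to the next block, obtaining $Z$ and $Z^0$. The left side of \eqref{eq:onestep} is $\df(Z\mid\cF,B')$, which is at most
\[
\df(Z\bmod\cT\mid\cF,\sigma)+\df(Z\mid Z\bmod\cT,\cF,\sigma).
\]
The first term is negligible by (S3), since $\cF$ is a function of $W$ and of the earlier blocks.

For the second term, let $J^c$ be the complement of $J$ among the first $\kappa$ indices. Then
\[
Z=Z^0+U_{J^c}(B-B^0)_{J^c}+U_JE .
\]
Given $Z^0$, $U_{J^c}$, $Y$ and $\sigma$, the class $Z\bmod\cT$ is known, and $Z$ is the image of $U_J$ under an affine surjection onto that class. So the second term is at most
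\[
\df(U_J\mid U_{J^c},Z^0,\cF,\sigma).
\]
By (S1) we may drop $B'$ from $\sigma$. By (S1) and (S2), $J$ is independent of $W$, the earlier blocks and the block $B^0$. Hence this quantity is the right side of \eqref{eq:onestep}.

We now average over the number of marks. Let $\zeta_v$ be independent on $\{0,\dots,\kappa^4\}$, with $\PP(\zeta_v=z)$ proportional to $e^{-z/\kappa^3}$. Put $\psi(j,\bi)=\E\,\phi(j,\bi+\zeta)$. Shifting each coordinate of $\zeta$ up by at most $3\kappa$ multiplies its law by $1+O(\kappa^{-2})$, apart from mass $O(e^{-\kappa})$ that leaves the range. Apply \eqref{eq:onestep} at $\bi+\bl+1+\zeta$ and average. Since $l_v\le\kappa$,
\begin{align*}
\psi(j+1,\bi+\bl+1)-\psi(j,\bi+\bl+1)
&\lesssim\sum_vl_v\,\partial_v\psi(j+1,\bi+\bl+1+\kappa)\\
&\lesssim\sum_v(l_v+1)\,\partial_v\psi(j+1,\bi)\\
&\le\psi(j+1,\bi+\bl+1)-\psi(j+1,\bi).
\end{align*}
Thus $\psi(j+1,\bi)\lesssim\psi(j,\bi+\bl+1)$. Iterating $h$ times gives
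\[
\phi(h,0)\le\psi(h,0)\lesssim\psi(0,h(\bl+1))\le\phi(0,\br).\qedhere
\]
\end{proof}

\subsection{Hashing}

The lemmas of this subsection serve to verify (S3).

\begin{lemma}\label{lem:code}
Fix $\epsilon>0$ and a nondegenerate law $\xi'$. For large $l$ and $l'\le(1-\epsilon)l$ there is $\Gamma\in R^{l'\times l}$ with the following property. Let the coordinates of $u\in R^{l'}$ generate the ideal $I$, and let $z\in R^l$ be i.i.d.\ with law $\xi'$. Then $u\Gamma z\in I$ takes each value with probability at most $(1+e^{-cl})/|I|$.
\end{lemma}

\begin{proof}
Take $\Gamma$ uniform, and fix ideals $I'\subsetneq I''$. There are at most $|I''/I'|^{l'}$ classes $u\bmod I'$ whose coordinates generate $I''/I'$. For each of them, $u\Gamma$ is uniform in $(I''/I')^l$. It has fewer than $\theta l$ nonzero coordinates with probability at most $\binom{l}{\lfloor\theta l\rfloor}|I''/I'|^{-(1-\theta)l}$. For small $\theta>0$, a union bound gives $\Gamma$ such that, for every ideal $I'$ and every $u\not\equiv0\bmod I'$, at least $\theta l$ coordinates of $u\Gamma$ lie outside $I'$.

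Let $\chi$ be a character of $R$ that is nontrivial on $I$. Taking $I'=\{x:\chi(xR)=1\}$ gives $|\E\chi(u\Gamma z)|\le(1-c)^{\theta l}$. Fourier inversion on $I$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:res}
Let $\Lambda:\cX\to F$ be a random homomorphism of finite abelian groups, and let $\beta\in F$ be independent of it. Partition $\cX$ into $O(1)$ sets $\cX_\omega$. Suppose that for $x\in\cX_\omega$, the element $\Lambda x$ lies in a subgroup $F_\omega$ and takes each value with probability at most $(1+\eta)/|F_\omega|$. Put
\[
g_\omega(b)=[F:F_\omega]\,\PP(\beta\in b+F_\omega).
\]
Suppose that, with probability at least $1-\eta$, we have $g_\omega(\beta)|\cX_\omega|\le\eta|\cX|$ for all $\omega$ with $F_\omega\ne F$. Then, given $\Lambda$, the mean distance from uniform of $\beta\bmod\Lambda\cX$ is $O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Let $\nu$ be the law of $\beta$ restricted to the stated event. Let $g$ be the density, relative to the uniform law on $F$, of the convolution of $\nu$ with the uniform law on $\Lambda\cX$. Then
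\begin{align*}
\E\|g\|_2^2&=\frac{|F|}{|\cX|}\sum_{x,b,b'}\nu(b)\nu(b')\,\PP(\Lambda x=b-b')\\
&\le(1+\eta)\sum_\omega\frac{|\cX_\omega|}{|\cX|}\sum_b\nu(b)g_\omega(b)\le1+O(\eta).
\end{align*}
Since $g$ has mean at least $1-\eta$, we get $\E\|g-1\|_2^2=O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:row}
Fix $\epsilon>0$ and a nondegenerate law $\xi'$. Let $b\in R^N$ be i.i.d., except that at most $\epsilon N$ coordinates are constant. Let $E$ be an independent i.i.d.\ matrix of law $\xi'$, with $N$ columns and at least $(\delta+3\epsilon)N$ rows. Then, given $E$, the mean distance from uniform of $b$ modulo the row space of $E$ is $O(e^{-cN})$.
\end{lemma}

\begin{proof}
Discarding rows, assume there are $l=\lceil(\delta+3\epsilon)N\rceil$ of them. Put $l'=\lceil(\delta+2\epsilon)N\rceil$ and take $\Gamma$ from Lemma \ref{lem:code}. Apply Lemma \ref{lem:res} to $\Lambda u=u\Gamma E$ on $\cX=R^{l'}$, partitioned by the ideal $I$ that the coordinates generate. Here $F_I=I^{\oplus N}$ and $|\cX_I|/|\cX|\le|R/I|^{-l'}$. For $I\ne R$, Hoeffding's inequality gives $g_I(b)\le|R/I|^{(\delta+3\epsilon/2)N}$ outside an event of probability $e^{-cN}$.
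\end{proof}

The next lemma adds linear constraints.

\begin{lemma}\label{lem:constr}
Fix $\epsilon\in(0,1)$. Let $N\asymp L$, $l=\lceil(\delta+3\epsilon)N\rceil+1\le r$, $L^9\le m=O(n)$, and $k,r=O(m/L^4)$. Let $B$ be an $m\times N$ block. Obtain $B^0$ by resampling the revealed entries of its first $l$ rows, and let $E$ consist of these rows of $B-B^0$. Let $P$ be an independent i.i.d.\ $k\times m$ matrix.
\begin{itemize}
\item[(a)] If $p=\epsilon/2$, then $B$ modulo $\{XE:X\in R^{m\times l},\,PX=0\}$ has negligible deficiency given $(P,\sigma)$.
\item[(b)] If $p=1$, the same holds after deleting the first $r$ rows of $B$ and $X$ and the first $r$ columns of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a). The proof of (b) is the same, with the first $r$ rows omitted.

The entries of $E$ are i.i.d.\ with a nondegenerate law. Let $\cC$ be its row space, and let $y_i$ be the $i$th row of $B$ modulo $\cC$. Given $\sigma$, the rows of $B$ are independent. Except with negligible probability, each has at most $\epsilon N$ revealed entries. Apply Lemma \ref{lem:row} to row $i$, using the rows of $E$ other than the $i$th. This shows that $y=(y_i)$ has negligible deficiency.

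Except with negligible probability, $P$ is surjective, hence split. The submodule in (a) is then the kernel of the surjection $P:\cC^m\to\cC^k$. It remains to show that, given $y$, the matrix $PB$ is close to uniform in its coset of $\cC^k$.

Let $b\in R^N$ be i.i.d.\ and write $\bar b=b\bmod\cC$. By Lemma \ref{lem:row} and Markov's inequality, we may restrict to those $E$ for which $\bar b$ is within $e^{-cN}$ of uniform after conditioning on any value of any one coordinate. We claim that every character $\psi$ of $R^N$ that is nontrivial on $\cC$ satisfies
\begin{equation}\label{eq:gap}
\theta:=1-\E\big|\E[\psi(b)\mid\bar b]\big|\ge c/N^2 .
\end{equation}
Let $f(\bar b)$ be the phase of the conditional expectation, so that $\E|\psi(b)-f(\bar b)|^2=2\theta$. For uniform $w\in R^N/\cC$, put
\[
\Delta(z)=\E\,|f(w+\bar z)-\psi(z)f(w)|.
\]
This is subadditive in $z$. Let $z=(x'-x)e_j$ with $x,x'$ in the support of $\xi$. Conditioning on $b_j=x$ and on $b_j=x'$ gives $\Delta(z)=O(\sqrt\theta+e^{-cN})$. By nondegeneracy, every vector is a sum of $O(N)$ such $z$. But $\Delta(z)=|1-\psi(z)|\ge1$ for some $z\in\cC$. This proves \eqref{eq:gap}.

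Now let $\chi=(\chi_1,\dots,\chi_k)$ be a nontrivial character of $\cC^k$, extended to $R^{k\times N}$. Then $\chi(PB)$ is a product over the rows of $B$, the character on row $i$ being $z\mapsto\prod_j\chi_j(P_{ji}z)$. This is trivial on $\cC$ only if column $i$ of $P$ lies in a certain proper subgroup of $R^k$. Using the rows $i>r$, we obtain
\[
\E\big|\E[\chi(PB)\mid y,P,\sigma]\big|\le(1-c/N^2)^{m-r}\le e^{-cm/L^2}.
\]
There are at most $|R|^{kN}=e^{O(m/L^3)}$ characters, so the sum over $\chi$ is negligible.
\end{proof}

\subsection{From entropy to total variation}

Write an i.i.d.\ representation of dimension $\bm+\br$ as
\[
M_a=\begin{pmatrix}D_a&C_a\\B_a&A_a\end{pmatrix},
\]
where $A$ has dimension $\bm$. For independent uniform $g_v\in GL_{m_v}(R)$, put $\bar A_a=g_{t(a)}A_ag_{s(a)}^{-1}$, $\bar B_a=g_{t(a)}B_a$ and $\bar C_a=C_ag_{s(a)}^{-1}$. Define
\[
\Psi(\bm;\br)=\df(\bar A,\bar B,\bar C).
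\]
For bipartite $Q$, with $\br$ supported on the sources or on the sinks respectively, define also
\[
\Psi^+(\bm;\br)=\df\big((\bar A_a,\ \bar B_a+\bar A_aX_{s(a)})_a\big),\qquad
\Psi^-(\bm;\br)=\df\big((\bar A_a,\ \bar C_a+X_{t(a)}\bar A_a)_a\big),
\]
where the $X_v$ are independent uniform matrices. All three quantities are nondecreasing in $\br$.

Let $U_v$ be the first $r_v$ columns of $G_v\in GL_{m_v+r_v}(R)$, and $V_v$ the first $r_v$ rows of $G_v^{-1}$. Put $e(\bn)=\sum_an_{s(a)}n_{t(a)}$. Given $(U,V)$, the matrix $G_v$ is a fixed matrix times $\operatorname{diag}(1,g_v)$. Hence
\begin{equation}\label{eq:two}
H(\bar M\mid U,V,D)=e(\bm+\br)-e(\br)-\Psi(\bm;\br).
\end{equation}
Given only $U$, it is a fixed matrix times $\left(\begin{smallmatrix}1&X_vg_v\\0&g_v\end{smallmatrix}\right)$. So for bipartite $Q$ and $\br$ supported on the sinks,
\begin{equation}\label{eq:one}
\df(\bar M\mid U)=\Psi^-(\bm;\br).
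\end{equation}

\begin{proposition}\label{prop:tv}
Let $n\le n_v\le c_0n$, $r_0=\lfloor n^{1/3}\rfloor$ and $r=\lfloor n/L^5\rfloor$. Let $\mathbf 1$ be the all-ones vector. If $\Psi(\bn-r_0\mathbf 1;r\mathbf 1)\le L^{O(1)}$, then $d(\bn)\le n^{-1/3}L^{O(1)}$. For bipartite $Q$ the same holds with $\Psi^+$ in place of $\Psi$, and with $\mathbf 1$ the indicator of the sources.
\end{proposition}

\begin{proof}
Divide the border into $\lfloor r/r_0\rfloor$ disjoint borders of width $r_0$. Their deficiencies given $\bar A$ are equal, and sum to at most $L^{O(1)}$. By Pinsker's inequality, at a cost of $n^{-1/3}L^{O(1)}$, we may replace $M$ by
\[
\begin{pmatrix}D&*\\ *&\bar A\end{pmatrix}
\]
before applying $G$. Here $D$ has dimension $r_0\mathbf 1$ and the stars are independent uniform matrices. This is also valid for $\Psi^+$, since adding $\bar AX$ to $\bar B$ is a change of basis.

We also have $\df(\bar A)\le L^{O(1)}$. Fix a small $\theta>0$, and let $\nu$ be the part of the law of $\bar A$ where its density is at most $|R|^{\theta r_0}$. The negative part of the log-density has expectation at most $1$. So by Markov's inequality, replacing the law by $\nu$ loses mass at most $L^{O(1)}/r_0$. Moreover $\sum|\hat\nu|^2\le|R|^{\theta r_0}$.

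A character of the space of representations is a tuple $\chi$ of $n_{s(a)}\times n_{t(a)}$ matrices over the $R$-module of characters of $R$. Put $\chi^G_a=G_{s(a)}^{-1}\chi_aG_{t(a)}$. After the change of basis, our measure has Fourier transform $\sum_y\hat\xi(y)F_y(\chi)$, where $\hat\xi(y)$ is the Fourier transform of the law of $D$ and
\[
F_y(\chi)=\E_G\sum_{\chi'}1\{\chi^G=\operatorname{diag}(y,\chi')\}\,\hat\nu(\chi').
\]
By Cauchy--Schwarz,
\[
\sum_{\chi\ne0}|F_y(\chi)|^2\le\pi_y|R|^{\theta r_0},\qquad
\pi_y=\max_{\chi\ne0}\PP\big(V_{s(a)}\chi_a=y_aV_{t(a)}\text{ for all }a\big).
\]
At the cost of a constant factor, we may treat the rows of the $V_v$ as independent and uniform. There are four cases.
\begin{itemize}
\item If $y=0$, then $r_0$ of these rows lie in a fixed proper subgroup. So $\pi_0=O(2^{-r_0})$.
\item Suppose that some $y_a$ has a nonzero entry $w$ in position $(i,j)$, with $(s(a),i)\ne(t(a),j)$. Then $w$ times row $j$ of $V_{t(a)}$ is determined by the other rows. So $\pi_y=O(2^{-n})$.
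\item Suppose that $a$ is a loop and $y_a$ is diagonal with two distinct entries $w,w'$. The subgroups $\{x:x\chi_a=wx\}$ and $\{x:x\chi_a=w'x\}$ intersect in a subgroup of index at least $2^n$. So the product of their indices is at least $2^n$, and $\pi_y=O(2^{-n})$.
\item The remaining $y\ne0$ are scalar on loops and zero elsewhere. There are $O(1)$ of them, and $|\hat\xi(y)|\le e^{-cr_0}$.
\end{itemize}
There are $|R|^{O(r_0^2)}=e^{o(n)}$ values of $y$. For small $\theta$, the nontrivial Fourier coefficients therefore have $\ell^2$ norm $O(e^{-cr_0})$. Parseval's identity finishes the proof.
\end{proof}

\section{Universality results for quivers}

\subsection{First consequence: arbitrary quivers over finite rings}\label{sec:first}

We prove case (i) of Theorem \ref{thm:main}. Fix $\mu$ and $\gamma$ satisfying \eqref{eq:weights}, and a small $\epsilon>0$, with
\begin{equation}\label{eq:slack}
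(1+\epsilon)(\delta+3\epsilon)\mu<1.
\end{equation}
For real $\rho>0$, write $\Psi(\bm;\rho)$ for $\Psi(\bm;(\lceil\rho\gamma_v\rceil)_v)$. The coordinates of $\bm$ are $O(n)$ and may vanish. Let $m_*$ be the smallest nonzero one.

\begin{proposition}\label{prop:step}
Let $L^5\le\rho\le m_*/L^4$. Put $r_v=\lceil\rho\gamma_v\rceil$ if $m_v>0$, and $r_v=0$ otherwise. Then
\[
\Psi(\bm;(1+\epsilon)\rho)\lesssim\Psi(\bm-\br;\rho).
\]
\end{proposition}

\begin{proof}
Let $v$ range over the support of $\bm$. Put
\[
N_v=\lceil\mu\gamma_vL\rceil,\quad l_v=\lceil(\delta+3\epsilon)N_v\rceil+1,\quad h=\lceil(1+\epsilon)\rho/L\rceil+1,\quad k_v=hN_v,
\]
and $\kappa=\max(L,\max_vl_v)$. By \eqref{eq:slack}, $h(l_v+1)+2\kappa^4\le r_v$.

Let $M$ have dimension $\bm$, with corner $D$ of dimension $\br$, and define $U,V$ as in \eqref{eq:two}. Take new i.i.d.\ matrices $B_v$ and $C_v$ of sizes $m_v\times k_v$ and $k_v\times m_v$. Put $\bar B_v=G_vB_v$ and $\bar C_v=C_vG_v^{-1}$. By \eqref{eq:weights}, these contain enough columns and rows to form the larger border. So
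\begin{equation}\label{eq:enough}
\Psi(\bm;(1+\epsilon)\rho)\le\df(\bar M,\bar B,\bar C).
\end{equation}

We apply Proposition \ref{prop:ex} twice, with $\cS=0$. Both times, symmetry comes from permuting the marked basis vectors, which leaves $\bar M$ and $\bar B$ unchanged. Both times, the switching is that of Lemma \ref{lem:constr}, with $J_v=\{1,\dots,l_v\}$.

\emph{Exchanging $U$ for $\bar B$.} Take $W=(G,M)$, $Y=(\bar M,V,D)$, $p=1$, and
\begin{align*}
K_v&=\{u:V_vu=0,\text{ and }V_{t(a)}\bar M_au=0\text{ whenever }s(a)=v\},\\
\cH&=\{(Z_v):V_vZ_v=0\text{ for all }v\}.
\end{align*}
The required cosets are known, because $V_vU_v=1$, $V_{t(a)}\bar M_aU_{s(a)}=D_a$ and $V_v\bar B_v=B_v'$.

Put $o_v=\sum_{s(a)=v}r_{t(a)}$. The module $G_v^{-1}K_v$ consists of the vectors whose first $r_v$ coordinates vanish and whose remaining part is killed by an i.i.d.\ matrix with $o_v$ rows, taken from $M$. So Lemma \ref{lem:constr}(b) gives (S3). Also $\log|K_v|=m_v-r_v-o_v$, except with negligible probability. Hence
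\begin{equation}\label{eq:I}
H(\bar B\mid Y,B')\gtrsim H(U\mid Y)+\sum_vk_v(m_v-r_v)-\sum_vr_v(m_v-r_v-o_v).
\end{equation}

\emph{Exchanging $V$ for $\bar C$.} Now use the matrices $(G_v^{-1})^{\mathsf T}$, whose marks are the rows of $V_v$, and cut the $C_v^{\mathsf T}$ into blocks. Take $W=(G,M,B)$ and $p=\epsilon/2$, and let $Y'=(\bar M,\bar B,B')$ play the role of $Y$. Let $K_v=\ker\bar B_v^{\mathsf T}$, and let $\cH$ be the whole module. The cosets of the marks are known because $V_v\bar B_v=B_v'$. Lemma \ref{lem:constr}(a) with $P=B_v^{\mathsf T}$ gives (S3). Hence
\begin{equation}\label{eq:II}
H(\bar C\mid Y')\gtrsim H(V\mid Y')+\sum_vk_vm_v-\sum_vr_v(m_v-k_v).
\end{equation}

Use \eqref{eq:II}, then condition on $D$ and use \eqref{eq:I}. Since $\sum_vr_vo_v=e(\br)$,
\begin{align*}
H(\bar M,\bar B,\bar C)
&\gtrsim H(\bar M,\bar B,V\mid B')+\sum_v(k_vm_v-r_vm_v+r_vk_v)\\
&\gtrsim H(\bar M,U,V\mid D)+e(\br)+\sum_v(2k_vm_v-2r_vm_v+r_v^2).
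\end{align*}
The pair $(U,V)$ is independent of $D$, and
\[
H(U,V)=\sum_v\log\frac{|GL_{m_v}(R)|}{|GL_{m_v-r_v}(R)|}\gtrsim\sum_v(2r_vm_v-r_v^2).
\]
With \eqref{eq:two}, this gives
\[
H(\bar M,\bar B,\bar C)\gtrsim e(\bm)+2\sum_vk_vm_v-\Psi(\bm-\br;\br).
\]
The proposition follows from \eqref{eq:enough} and monotonicity in the border.
\end{proof}

We now show, by induction on the number of nonzero coordinates of $\bm$, that for $\rho\ge L^5$:
\begin{equation}\label{eq:ind}
\Psi(\bm;\rho)\le L^{O(1)}\rho^2,\qquad\text{and}\qquad\Psi(\bm;\rho)\le L^{O(1)}\ \text{ if }\rho\le m_*/L^4.
\end{equation}
For $\bm=0$ we have $\Psi=0$.

Suppose first that $m_w=m_*<L^4\rho$. Condition on the change of basis at $w$, and regard all indices at $w$ as part of the border. This leaves $O(L^8\rho^2)$ entries with both indices in the border. So
\[
\Psi(\bm;\rho)\le\Psi(\bm';O(L^4\rho))+O(L^8\rho^2),
\]
where $\bm'$ is $\bm$ with $m_w$ replaced by $0$. The induction hypothesis gives the first bound.

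Suppose next that $\rho\le m_*/L^4$. Put $F(\bm)=\Psi(\bm;(1+\epsilon)m_*/L^4)$, so that $\Psi(\bm;\rho)\le F(\bm)$. Apply Proposition \ref{prop:step} with parameter $m_*/L^4$. This changes $m_*$ by a factor $1-O(L^{-4})$, so $F(\bm)\lesssim F(\bm-\br)$. After $O(n)$ such steps we reach $m_*<L^9$. There $F(\bm)\le\Psi(\bm;2L^5)\le L^{O(1)}$ by the first case. This proves \eqref{eq:ind}.

Case (i) follows from \eqref{eq:ind} and Proposition \ref{prop:tv}. \qed

\subsection{Second consequence: a refinement for bipartite quivers}\label{sec:second}

We prove case (ii). Let $R=\F_q$, and let $s$ range over sources and $t$ over sinks. We may assume $\delta>0$, since otherwise $\xi$ is uniform. It suffices to treat sequences with $\bn/n\to\alpha$, for an arbitrary positive vector $\alpha$, since any sequence of counterexamples has such a subsequence.

The gain over case (i) is that a new column matters only modulo the old columns. To use this, we need a switching whose matrices $E_t$ are well chosen. Given $\epsilon>0$ and $\ell$, put
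\[
l_s=\lceil\ell\alpha_s\rceil,\qquad l_t=\lfloor(1-2\epsilon)\ell\alpha_t\rfloor-1,\qquad N_t=\sum_{t(a)=t}l_{s(a)}.
\]
Let $E_t$ be $l_t\times N_t$ matrices with row spaces $\cC_t$. Let $S=(S_s)$ be a family of subspaces $S_s\subset\F_q^{l_s}$ of codimensions $x_s$, and put $S^t=\bigoplus_{t(a)=t}S_{s(a)}$. Let $d_t(S)$ be the deficiency of the image of an i.i.d.\ row in $\F_q^{N_t}/(\cC_t+S^t)$.

\begin{lemma}\label{lem:seed}
For every sufficiently small $\epsilon$ there are $\ell$ and $(E_t)$ such that, for all $S$ with $x\ne0$,
\begin{equation}\label{eq:seed}
\sum_t\alpha_td_t(S)<\sum_s\alpha_sx_s.
\end{equation}
\end{lemma}

\begin{proof}
Take the $E_t$ independent and uniform, and let $\ell\to\infty$. We will choose a small $\eta>0$ and then a smaller $\epsilon$. For fixed $S$, the matrix $E_t$ induces a uniformly random linear map from $\F_q^{l_t}$ to $\F_q^{N_t}/S^t$. The target has dimension $f_t=\sum_{t(a)=t}x_{s(a)}$.

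\emph{Small codimension: $\sum x_s\le\eta\ell$.} Let $y_t$ be the dimension of the cokernel of this map. Some $y_t$ coordinate vectors form a basis of the cokernel. Conditioning on the other coordinates of the row shows that $d_t(S)\le\delta y_t$. So a failure of \eqref{eq:seed} forces $\sum\alpha_ty_t\ge\delta^{-1}\sum\alpha_sx_s$.

A union bound over subspaces gives $\PP(y_t\ge y)\le q^{-y(l_t-f_t)}$. For small $\eta$ and $\epsilon$ we have $l_t-f_t\ge\sqrt\delta\,\ell\alpha_t$. There are at most $q^{\sum x_sl_s}$ families with a given $x$. So the probability that one of them fails is at most
\[
\ell^{O(1)}q^{\sum x_sl_s-\delta^{-1/2}\ell\sum\alpha_sx_s}\le q^{-c\ell}.
\]
The sum over $x$ tends to $0$.

\emph{Large codimension: $\sum x_s>\eta\ell$.} We claim that for fixed $S$ and $0\le d\le f_t$,
\begin{equation}\label{eq:ld}
\PP(d_t(S)\ge d)\le q^{-d(l_t-\delta f_t+d)+o(\ell^2)}.
\end{equation}
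Drop the index $t$ and put $\tau=\ell^{2/3}$. Let $\beta$ be the image of an i.i.d.\ row modulo $S^t$, and let $g$ be its density relative to the uniform law. The density of $\beta$ modulo the image of $E$ is $\bar g(z)=q^{-l}\sum_ug(z+uE)$. We have $\E\log g(\beta)\le\delta f$ as above, and $\E\log\bar g(\beta)=d_t(S)$.

Since $\xi$ has full support, changing one entry of the row changes either logarithm by $O(1)$. By the Efron--Stein inequality, each is within $\tau$ of its mean with probability at least $3/4$. Put $g_1=g\cdot1\{g\le q^{\delta f+\tau}\}$. If $d_t(S)\ge d$, it follows that some coset has $\bar g\ge q^{d-\tau}$ and keeps at least half of its mass in $g_1$. That is, for some $z$,
\[
\sum_ug_1(z+uE)\ge\tfrac12q^{l+d-\tau}.
\]

Put $w=\lfloor l+d-\delta f-2\tau\rfloor-2$. If $w\le0$, then \eqref{eq:ld} is trivial. Otherwise, a subspace of dimension less than $w$ contributes at most half of the last sum. Therefore
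\[
\sum_{u_1,\dots,u_w\text{ linearly independent}}\ \prod_ig_1(z+u_iE)\ge\big(\tfrac14q^{l+d-\tau}\big)^w.
\]
For fixed $z$, the left side has expectation at most $q^{lw}$. Markov's inequality and a union bound over the $q^f$ values of $z$ give \eqref{eq:ld}.

There are $O(q^{\sum x_s(l_s-x_s)})$ families with a given $x$. So the expected number of them with given integer parts $d_t=\lfloor d_t(S)\rfloor$ is at most $q$ to the power
\[
\Big(\sum_sx_sl_s-\sum_td_tl_t\Big)-\Big(\sum_sx_s^2+\sum_td_t^2-\delta\sum_ax_{s(a)}d_{t(a)}\Big)+o(\ell^2).
\]
If \eqref{eq:seed} fails, the first bracket is at most $O(\epsilon\ell^2+\ell)$. The second bracket is at least $(1-\delta\lambda/2)\sum x_s^2\ge c\eta^2\ell^2$. For $\epsilon$ small compared with $\eta^2$, the sum over all such $x$ and $d$ tends to $0$.
\end{proof}

Fix $\epsilon$ small enough for both $Q$ and its opposite quiver, and fix $\ell$ and $(E_t)$ as in the lemma. Put
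\[
F^+(\bm)=\Psi^+\big(\bm;(\lceil(1+\epsilon)m_s/L\rceil)_s\big),\qquad
F^-(\bm)=\Psi^-\big(\bm;(\lceil(1+\epsilon)m_t/L\rceil)_t\big).
\]

\begin{proposition}\label{prop:stepB}
Let $m_v=(1+o(1))\alpha_vm$ with $L^6\le m=O(n)$. Put $r_t=\lceil m_t/L\rceil$ and $r_s=0$. Then $F^+(\bm)\lesssim F^-(\bm-\br)$.
\end{proposition}

\begin{proof}
Let $M$ have dimension $\bm$. We apply Proposition \ref{prop:ex} on the set of sinks, with $W=(G,M)$, $Y=\bar M$, $p=1$ and $\kappa=L$. Let $K_t$ and $\cH$ be the whole spaces. A block consists of $l_{s(a)}$ new columns for each arrow $a$, and
\[
\cS=\{(\bar M_aX_{s(a)})_a:X_s\in\F_q^{m_s\times l_s}\}.
\]

\emph{The switching.} Start from $B^0$. Independently give each of the first $\kappa$ rows at $t$ the label $u$ with probability $p_0$, for each $1\le u\le l_t$, and no label otherwise. To a row with label $u$, add row $u$ of $E_t$. Replace each unlabelled row among the first $\kappa$ by an independent sample, from the law that makes the new rows i.i.d. This law exists for a small constant $p_0$, because $\xi$ has full support.

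Let $J_t$ consist of the first row with each label. If some label is missing, which has negligible probability, take the first $l_t$ rows instead. Then (S1) and (S2) hold.

\emph{Verification of (S3).} Fix $\sigma$ with no label missing. Let $\beta$ be the image of $B$ in $F=\bigoplus_t(\F_q^{N_t}/\cC_t)^{m_t}$. We must show that, given $M$, it is close to uniform modulo all tuples $(M_aX_{s(a)})_a$.

Fix a small $\epsilon'>0$ and put $m_s'=\lfloor(1-\epsilon')m_s\rfloor$. Take $m_s'\times m_s$ matrices $\Gamma_s$ from Lemma \ref{lem:code}. Apply Lemma \ref{lem:res} to
\[
\Lambda X=(M_a\Gamma_{s(a)}^{\mathsf T}X_{s(a)})_a,\qquad X\in\cX=\bigoplus_s\F_q^{m_s'\times l_s},
\]
where $\cX$ is partitioned by the row spaces $S_s$ of the $X_s$.

Let $X\in\cX_S$. The rows of the matrices $M_a\Gamma_{s(a)}^{\mathsf T}X_{s(a)}$ are independent. By Lemma \ref{lem:code} and Fourier inversion, each has density $1+O(e^{-cm})$ on $S_{s(a)}$. So we may take $F_S$ to be the image of $\bigoplus_t(S^t)^{m_t}$, which is $F$ when $x=0$.

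We have $|\cX_S|/|\cX|\le q^{-\sum m_s'x_s}$. Only $o(m)$ rows of $B$ are revealed, so Hoeffding's inequality gives
\[
g_S(\beta)\le q^{\sum_tm_t(d_t(S)+\epsilon')}
\]
outside an event of probability $e^{-cm}$. There are $O(1)$ families $S$, and \eqref{eq:seed} is strict. For small $\epsilon'$, Lemma \ref{lem:res} therefore applies with $\eta=e^{-cm}$. This proves (S3).

\emph{The exchange.} The border in $F^+(\bm)$ is covered by $h\le(1+\epsilon+o(1))m/(\ell L)$ blocks. Since $l_t+1\le(1-2\epsilon)\ell\alpha_t$, we have $h(l_t+1)+2\kappa^4\le r_t$. Hence
\begin{align*}
F^+(\bm)&\le\df(\bar M)+\df(Z_1,\dots,Z_h\mid\bar M)\\
&\lesssim\df(\bar M)+\df(U\mid\bar M)=\df(U)+\df(\bar M\mid U).
\end{align*}
The term $\df(U)$ is negligible. By \eqref{eq:one}, the last term equals $\Psi^-(\bm-\br;\br)\le F^-(\bm-\br)$.
\end{proof}

Transposing gives the same inequality with sources and sinks interchanged, using Lemma \ref{lem:seed} for the opposite quiver. Start from $\bm=\bn-r_0\mathbf 1$, as in Proposition \ref{prop:tv}, and apply the two inequalities alternately.

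Each round multiplies every coordinate by $1-1/L+O(L^{-6})$. After $O(L^2)$ rounds the coordinates are $O(L^6)$, and until then they remain proportional to $\alpha$ up to factors $1+o(1)$. At the end, counting entries gives $F^\pm=O(L^{12})$. So $F^+(\bn-r_0\mathbf 1)=O(L^{12})$, and Proposition \ref{prop:tv} gives case (ii). \qed

\subsection{Beyond the threshold}

Let $\delta\lambda>2$ and $\bn=\lceil n\alpha\rceil$, where $\alpha$ is a positive eigenvector for $\lambda$. Then $e(\bn)=(\lambda/2+o(1))\sum n_v^2$. Let $I$ attain the maximum in the definition of $\delta$.

By the law of large numbers, $M\bmod I$ lies with probability $1-o(1)$ in a fixed set of density $|R/I|^{-(\delta-o(1))e(\bn)}$. The union of the orbits of this set has density at most
\[
|R/I|^{\sum n_v^2-(\delta-o(1))e(\bn)}\to0 .
\]
It contains $\bar M\bmod I$ with probability $1-o(1)$. So $d(\bn)\to1$, which completes the proof of Theorem \ref{thm:main}. \qed

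\subsection{Special cases}

\paragraph{Simultaneous conjugacy.} One vertex with $k$ loops has $\lambda=2k$ and $\mu_Q=k$. This gives Corollary \ref{cor:A}. For pairs of Bernoulli matrices over $\F_2$, the transitions occur where the binary entropy equals $1/2$, at densities about $0.11$ and $0.89$.

The uniform law on $\{0,1\}\subset\F_3$ has $\delta=1-\log_32$, which lies between $1/3$ and $1/2$. So almost every pair of large matrices over $\F_3$ is simultaneously conjugate to a pair of $0/1$ matrices. By counting, almost no triple has this property.

\paragraph{Closed chains.} An oriented cycle has $\mu_Q=1$, and $\delta<1$ always. This gives Corollary \ref{cor:B}. Thus the conjugacy class of $M_1\cdots M_k$ is universal jointly with the isomorphism class of the flag of cokernels of the partial products.

Taking $k=1$ and $R=\mathbb Z/m\mathbb Z$ covers integer entries that are nonconstant modulo each prime dividing $m$. For such entries we obtain, in total variation, the universality of factor degrees and the independence between these primes conjectured in \cite{LMN}.

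\paragraph{Tame and wild quivers.} A connected graph without loops has $\lambda\le2$ exactly when it is a simply laced Dynkin or extended Dynkin diagram, the double edge included \cite{Sm}. In that case $\delta\lambda<2$ for every nondegenerate $\xi$. If $\lambda>2$, a law of full support close to a point mass has $\delta\lambda>2$. This proves Corollary \ref{cor:C}. These diagrams give exactly the quivers of finite or tame type \cite{Ga,DF,Na}.

For example, $k$ parallel arrows have $\lambda=k$. So for square matrices over $\F_q$ with entries of full support, $(GM_1G',\dots,GM_kG')$ is asymptotically uniform if $k\delta<2$, and asymptotically singular to the uniform law if $k\delta>2$. In particular, if $\delta<2/3$, the plane curve $\det(x_1M_1+x_2M_2+x_3M_3)=0$ has asymptotically the same law as for uniform matrices.

\begin{thebibliography}{HNVP}
\bibitem[ASS]{ASS} M. Aizenman, R. Sims, S. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, \emph{Phys. Rev. B} 68 (2003).
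\bibitem[CY]{CY} G. Cheong, M. Yu, The distribution of the cokernel of a polynomial evaluated at a random integral matrix, preprint (2023).
\bibitem[DF]{DF} P. Donovan, M. R. Freislich, \emph{The representation theory of finite graphs and associated algebras}, Carleton Math. Lecture Notes 5 (1973).
\bibitem[Eb]{Eb} S. Eberhard, The characteristic polynomial of a random matrix, arXiv:2008.01223.
\bibitem[Ga]{Ga} P. Gabriel, Unzerlegbare Darstellungen I, \emph{Manuscripta Math.} 6 (1972).
\bibitem[HV]{HV} T. S. Han, S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem[HNVP]{HNVP} Y. Huang, H. H. Nguyen, R. Van Peski, Cohen--Lenstra flag universality for random matrix products, preprint (2025).
\bibitem[LMN]{LMN} K. Luh, S. Meehan, H. H. Nguyen, Some new results in random matrices over finite fields, arXiv:1907.02575.
\bibitem[Lv1]{L1} N. Lvov, Universality results for random matrices over finite local rings, arXiv:2601.10821.
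\bibitem[Lv2]{L2} N. Lvov, Quantitative universality for products of i.i.d.\ random matrices, arXiv:2609.10899.
\bibitem[Mo]{Mo} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem[Na]{Na} L. A. Nazarova, Representations of quivers of infinite type, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 37 (1973).
\bibitem[NVP]{NVP} H. H. Nguyen, R. Van Peski, Universality for cokernels of random matrix products, \emph{Adv. Math.} 438 (2024).
\bibitem[Sc]{Sc} A. Schofield, General representations of quivers, \emph{Proc. London Math. Soc.} 65 (1992).
\bibitem[Sh1]{Sh1} J. Shen, Universality of rational canonical form for random matrices over a finite field, arXiv:2510.16225.
\bibitem[Sh2]{Sh2} J. Shen, Sharp threshold for universality of rational canonical forms over a finite field, arXiv:2609.01413.
\bibitem[Sm]{Sm} J. H. Smith, Some properties of the spectrum of a graph, in \emph{Combinatorial Structures and their Applications}, Gordon and Breach (1970).
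\bibitem[Wo]{W} M. M. Wood, Random integral matrices and the Cohen--Lenstra heuristics, \emph{Amer. J. Math.} 141 (2019).
\end{thebibliography}

\end{document}
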